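# Sharp Limits on Measure-Based Lower Bounds of First-Order Roundoff Errors using Random Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on the worst roundoff error of a program can be obtained by testing inputs or by solving convex relaxations. We compare the two approaches for polynomial programs on boxes, in the multiplicative rounding model and to first order in the unit roundoff. The relaxations are the three hierarchies of Magron, with the uniform reference measure. A test evaluates the largest first-order error at one input.

For programs of fixed degree, we prove that order $k$ of the robust hierarchy and of the generalized eigenvalue hierarchy is matched, on average, by at most $\exp(2k+o(k))$ uniformly random tests. This holds whatever the number of inputs and operations. For the hierarchy based on beta densities, $\exp((\log 3-2/3)k+o(k))$ tests suffice. The main tool is a dimension-free lower bound on the $L^2$ norm of a product of two polynomials.

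For the robust hierarchy, the constant 2 is optimal and is attained by summing sufficiently many numbers. On a family of quadratic programs, no choice of test points made independently of the program can lower it. The constant $\log 3-2/3$ is optimal for general polynomial objectives of large degree.

## 1. INTRODUCTION

Tools such as FPTaylor [Solovyev et al. 2015] and Real2Float [Magron et al. 2017] certify upper bounds on the roundoff error of numerical programs. To know whether such a bound is pessimistic, one also needs a lower bound. We consider programs which evaluate a polynomial on a box, with each rounding modeled by a factor $1+e_j$, and we study the part of the error which is linear in the $e_j$.

The oldest source of lower bounds is testing, either at random or with a guided search [Chiang et al. 2014]. Magron [2018] proposed three convergent hierarchies as an alternative. The first is the generalized eigenvalue hierarchy of Lasserre [2011], which averages the error against squared polynomials of degree $2k$. The second uses the beta densities of de Klerk et al. [2017a]. The third is a robust variant of the first, which maximizes exactly over the error variables and averages only over the inputs. In Magron's experiments, a derivative-free search was faster than all three, and usually more accurate.

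For a fixed polynomial on a box, Lasserre's bounds were first shown to converge at rate $O(1/\sqrt k)$ [de Klerk et al. 2017b]. The sharp rate is $O(1/k^2)$ [de Klerk and Laurent 2020; Slot and Laurent 2022], with constants depending on the dimension. Other works compare the bounds with sampling methods. De Klerk and Laurent [2018] show that they are at least as good as certain bounds from simulated annealing.

In the opposite direction, the best node of a positive cubature rule of degree $2k+d$ matches order $k$ for every objective of degree $d$ [Martinez et al. 2020; Laurent and Slot 2024, Section 1.7]. Such a rule has at least $\binom{n+k}{k}$ nodes in dimension $n$. The closest work to ours is by Hayakawa et al. [2023], who use hypercontractivity to build cubature rules from random points. Their moment estimates imply that the number of random tests needed for a single objective is bounded by some function of $2k+d$, although they do not discuss the hierarchy.

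We determine the optimal growth of this number in $k$. This limits what any better analysis or implementation of the three hierarchies can achieve.

**Contributions.** For a program with $n$ inputs and degree at most $d$, let $T$ be the expected number of uniform tests needed to reach the robust bound of order $k$.

- We prove that $\log T\le 2k+O_d(k^{1/3}\log^{2/3}k)$ for $k\ge2$, uniformly in $n$ and in the length of the program (Theorem 3.5 and Corollary 3.7).
- For summation with $n$ large in terms of $k$, we prove that $\log T\ge 2k-9k^{1/3}$ (Theorem 4.1). When $d$ is fixed and both $n$ and $k/n$ tend to infinity, our bounds match again, and the worst value of $\log T$ is $(2+o(1))\,n\log(k/n)$.
- For $n$ a large power of 4, every testing scheme which chooses its points independently of the program needs $\frac12\exp(2k-9k^{1/3})$ points to succeed with probability $1/2$ on all quadratic programs (Theorem 4.3).
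- For beta densities, the exponent $2k$ is replaced by $(\log3-2/3)k$. This constant is optimal over general polynomials as the degree grows (Theorem 3.6).

Section 2 describes the model and the hierarchies. Section 3 proves the upper bounds on the number of tests, and Section 4 constructs the extremal programs. All logarithms are natural.

## 2. ROUNDING MODEL AND MEASURE-BASED HIERARCHIES

### 2.1 Rounding Model and Problem Statement

A program is an expression $f$ built from constants and inputs $\mathbf x=(x_1,\dots,x_n)$ with the operations $+,-,\times$. The inputs range over a box $\mathbf X$ with nonempty interior, whose uniform probability measure is denoted by $\mu$.

Each input variable, each constant and each result of an operation is multiplied by its own factor $1+e_j$, where $\mathbf e\in\mathbf E:=[-\varepsilon,\varepsilon]^m$. This gives a rounded expression $\hat f(\mathbf x,\mathbf e)$. The linear part of $\hat f-f$ with respect to $\mathbf e$ is
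$$l(\mathbf x,\mathbf e)=\sum_{j=1}^m e_j\,s_j(\mathbf x).$$
We say that the program has *degree at most $d$*, with $d\ge1$, if every $s_j$ does. Put
$$a(\mathbf x):=\max_{\mathbf e\in\mathbf E}l(\mathbf x,\mathbf e)=\varepsilon\sum_{j=1}^m|s_j(\mathbf x)|,\qquad l^\star:=\max_{\mathbf X}a .$$
Magron's algorithm computes a lower bound on $l^\star$ and then subtracts a bound on the nonlinear remainder. The second step does not depend on how the first is done, so we only consider $l^\star$.

A *test* is an evaluation of $a$ at a point of $\mathbf X$. It gives a lower bound on $l^\star$. By reverse-mode differentiation, its cost is proportional to the length of the program.

For a function $g$ on $\mathbf X$ and $t\in\mathbb R$, define
$$T(g,t):=1/\mu\{g\ge t\}.$$
This is the expected number of independent uniform points drawn until $g\ge t$ is observed. With $\lceil T\log(1/\delta)\rceil$ points, the probability of failure is at most $\delta$.

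### 2.2 Three Hierarchies of Lower Bounds

Let $\mathbb R[\mathbf x]_k$ be the space of polynomials of degree at most $k$, with $k\ge1$. For a polynomial $p$ on a box, Lasserre's bound is the generalized eigenvalue
$$\lambda_k(p):=\max\Big\{\int p\,q^2\,d\mu\ :\ q\in\mathbb R[\mathbf x]_k,\ \int q^2d\mu=1\Big\}.$$

To define the beta bound $p_k^H$, map the box affinely onto $[0,1]^n$. Then $p_k^H$ is the largest mean of $p$ under a probability density proportional to $\prod_i x_i^{\eta_i}(1-x_i)^{\beta_i}$, where $\eta,\beta\in\mathbb N^n$ and $|\eta|+|\beta|\le2k$.

The first two hierarchies are $\lambda_k(l)$ and $l_k^H$, both taken on the box $\mathbf X\times\mathbf E$. The robust hierarchy imposes the eigenvalue constraint on $\mathbf X$ for every $\mathbf e$, so its value is
$$\lambda_k'(l):=\max_{\mathbf e\in\mathbf E}\lambda_k\big(l(\cdot,\mathbf e)\big).$$

**Property 2.1.** *One has $\lambda_k(l)\le\lambda'_k(l)$, and $l_k^H\le l(\cdot,\mathbf e)_k^H$ for some $\mathbf e\in\mathbf E$. If every $s_j$ has constant sign on $\mathbf X$, then $a$ is a polynomial and $\lambda_k'(l)=\lambda_k(a)$.*

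*Proof.* For $q(\mathbf x,\mathbf e)$ of degree at most $k$ and fixed $\mathbf e$, one has $\int l\,q^2d\mu\le\lambda'_k(l)\int q^2d\mu$. Integrating over $\mathbf e$ gives the first claim.

A beta density is a product and $l$ is linear in $\mathbf e$, so $\mathbf e$ can be replaced by its mean. This gives the second claim.

In the last case, $a=l(\cdot,\mathbf e)$ for a vertex $\mathbf e$ of $\mathbf E$, and $a$ dominates every other $l(\cdot,\mathbf e')$. ∎

**Remark 2.2.** Theorem 3.3 of Magron [2018] identifies $\lambda_k'(l)$ with a semidefinite program (SDP) having one extra multiplier $\tau$. This identity fails in general.

Take $\mathbf X=\mathbf E=[-1,1]$, $l=e_1$ and $k=1$. Factor the moment matrix $\mathbf M=\operatorname{diag}(1,1/3)$ as $2\mathbf{LR}$ with $\mathbf L=\mathbf M/2$ and $\mathbf R=\mathbf I$. The SDP constraint becomes $\lambda\mathbf M\succeq\tau\mathbf M^2/4+\mathbf I/\tau$ with $\tau>0$. Its optimal value is $2/\sqrt3>1=l^\star$.

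In fact, computing $\lambda'_k$ is a matrix cube problem [Ben-Tal and Nemirovski 2002], and it is NP-hard for general linear $s_j$ at $k=1$. On a centered unit box one has $\lambda_1(\langle c,\mathbf x\rangle)=\|c\|_2/\sqrt3$. For $\varepsilon=1$ and $l=\sum_{uv}(e_u-e_v)x_{uv}$, summed over the edges of a graph, this gives $\lambda_1'(l)=2\sqrt{\mathrm{maxcut}/3}$.

Our results concern $\lambda_k'$ itself, whose validity and convergence are established in Lemma 3.2 of that paper.

## 3. A DIMENSION-FREE BOUND ON THE NUMBER OF TESTS

After an affine change of variables, we assume that $\mathbf X=[-1,1]^n$. We write $\|\cdot\|_r$ for the norm of $L^r(\mu)$. For a finite family $F=(F_c)$ of polynomials, $|F|$ is the pointwise Euclidean norm, $\|F\|_r$ is the norm of $|F|$, and $\nabla F$ is the family $(\partial_iF_c)_{i,c}$.

It is well known from hypercontractivity that the square of a degree-$k$ polynomial cannot concentrate on a set of measure much below $\mathrm e^{-2k}$; see O'Donnell [2014, Chapter 9] for the Boolean case. The difficulty is to show that the optimal density $q^2$ gives enough mass to $\{p\ge\lambda_k(p)\}$. We need a bound that is subexponential in $k$ and independent of $n$.

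We start from the spectral form of Lieb's sharp Hardy–Littlewood–Sobolev inequality on the sphere $S^2$, applied to functions of the height. Let $\phi_j$ be the orthonormal Legendre polynomials.

**Property 3.1** ([Beckner 1993]). *Let $2<r<\infty$ and $\theta=1-2/r$. Every univariate polynomial $u=\sum_j u_j\phi_j$ satisfies*
$$\|u\|_r^2\le\sum_j\gamma_ju_j^2,\qquad \gamma_j:=\prod_{i=1}^j\frac{i+\theta}{i-\theta}.$$

Define
$$\Phi(n,k):=\max_{\alpha\in\mathbb N^n,\ |\alpha|\le k}\ \sum_{i=1}^n\Big(1+\frac12+\dots+\frac1{\alpha_i}\Big),$$
where an empty sum is zero. The $j$th harmonic number is at most $\min\{j,\log(2j+1)\}$. By concavity of the logarithm,
$$\Phi(n,k)\le\min\{k,\ n\log(1+2k/n)\}.\tag{1}$$

**Lemma 3.2.** *If $F$ has degree at most $k$ and $2<r<\infty$, then*
$$\|F\|_r\le(r-1)^{\Phi(n,k)/2}\|F\|_2\qquad\text{and}\qquad\|F\|_2\le \mathrm e^{\Phi(n,k)}\|F\|_1 .$$

*Proof.* Consider first a single polynomial $q=\sum_jq_j(x_1,\dots,x_{n-1})\phi_j(x_n)$. Property 3.1 in the last variable and the triangle inequality in $L^{r/2}$ give
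$$\|q\|_r^2\le\Big\|\sum_j\gamma_jq_j^2\Big\|_{r/2}\le\sum_j\gamma_j\|q_j\|_r^2.$$
By induction, $\|q\|_r^2\le\|q\|_2^2\max_{|\alpha|\le k}\prod_i\gamma_{\alpha_i}$. By convexity,
$$\log\frac{i+\theta}{i-\theta}=2\operatorname{artanh}\frac\theta i\le\frac2i\operatorname{artanh}\theta=\frac{\log(r-1)}i .$$
This proves the first inequality for $q$. It extends to families because $\|F\|_r^2\le\sum_c\|F_c\|_r^2$.

Next, Hölder's inequality gives $\|F\|_2\le\|F\|_1^\eta\|F\|_r^{1-\eta}$ with $(1-\eta)/\eta=r/(r-2)$. Hence $\|F\|_2\le(r-1)^{\Phi r/(2r-4)}\|F\|_1$. Let $r\downarrow2$. ∎

We will use the following consequence. If $q\in\mathbb R[\mathbf x]_k$, $\|q\|_2=1$ and $G$ has degree at most $i$, then
$$\|Gq\|_2\le\|G\|_{2k+2}\,\|q\|_{2+2/k}\le \mathrm e\,\|G\|_{2k+2}\le\mathrm e\,(2k+1)^{i/2}\|G\|_2.\tag{2}$$

The key lemma is a reverse estimate. It plays the role, for the uniform measure on a box, of Bombieri's inequality for products of polynomials [Beauzamy et al. 1990].

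**Lemma 3.3.** *Let $k,d\ge1$ and $D=k+d$. In every dimension, all $P\in\mathbb R[\mathbf x]_d$ and $q\in\mathbb R[\mathbf x]_k$ satisfy*
$$\|Pq\|_2\ \ge\ \tfrac12\,(43D^{5/2})^{-d}\,\|P\|_2\,\|q\|_2 .$$

*Proof.* For a family $F$ of degree at most $d$, put
$$\omega(F):=\min\{\|Fq\|_2: q\in\mathbb R[\mathbf x]_k,\ \|q\|_2=1\}.$$

*Step 1: $\omega(\nabla F)\le3D^2\omega(F)$.* Let $q$ attain $\omega(F)$. It is an eigenvector of the corresponding quadratic form, so
$$\int|F|^2q\,v\,d\mu=\omega(F)^2\int qv\,d\mu\qquad\text{for all }v\in\mathbb R[\mathbf x]_k.\tag{3}$$
Define
$$\mathcal L:=-\sum_i\partial_i(1-x_i^2)\partial_i,\qquad \Gamma(u,v):=\sum_i(1-x_i^2)\,\partial_iu\,\partial_iv .$$
Integration by parts gives $\int\Gamma(u,v)\,d\mu=\int u\,\mathcal Lv\,d\mu$. Products of Legendre polynomials are eigenvectors of $\mathcal L$. Thus $\mathcal L$ preserves $\mathbb R[\mathbf x]_j$, and its eigenvalues on that space lie in $[0,j(j+1)]$.

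The product rule gives
$$q^2\,\Gamma(F_c,F_c)=\Gamma(F_cq,F_cq)-\Gamma(F_c^2q,q).$$
Sum over $c$, integrate, and apply (3) with $v=\mathcal Lq$:
$$\sum_c\int q^2\,\Gamma(F_c,F_c)\,d\mu\le D(D+1)\,\omega(F)^2-\omega(F)^2\int q\,\mathcal Lq\,d\mu\le2D^2\omega(F)^2.\tag{4}$$

It remains to remove the weights $1-x_i^2$. Since $\phi_j^2\le2j+1$ on $[-1,1]$, a univariate polynomial $u$ of degree less than $D$ satisfies $\max u^2\le D^2\|u\|_2^2$. The set $\{|t|>1-1/(2D^2)\}$ therefore carries at most half of $\|u\|_2^2$. Outside this set, $1-t^2\ge1/(2D^2)$. Hence
$$\int(1-t^2)u^2d\mu\ge\|u\|_2^2/(4D^2).$$
Apply this in the variable $x_i$ to $q\,\partial_iF_c$, and sum over $i$ and $c$. By (4), $\|q\nabla F\|_2^2\le8D^4\omega(F)^2$, which proves the claim.

*Step 2: some derivative of $P$ is nearly constant.* Let $F_{[i]}$ be the componentwise orthogonal projection of $F$ onto $\mathbb R[\mathbf x]_i\ominus\mathbb R[\mathbf x]_{i-1}$. For $i\ge1$, we claim that
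$$\|F_{[i]}\|_2\le\|\nabla^iF\|_2.\tag{5}$$
By solving a triangular system, subtract from $F$ a family of degree less than $i$ so that all partial derivatives of order less than $i$ have mean zero. This changes neither side of (5). Now apply $i$ times the Poincaré inequality $\|u\|_2\le\|\nabla u\|_2$, which holds for mean-zero $u$ on $[-1,1]^n$.

Put $R:=10\sqrt{2k+1}$. Choose $j\in\{0,\dots,d\}$ maximizing $R^j\|\nabla^jP\|_2$, and let $F:=\nabla^jP$. By (5) and maximality, $\|F_{[i]}\|_2\le R^{-i}\|F\|_2$ for all $i\ge1$. In particular, the constant part satisfies $|F_{[0]}|\ge\frac89\|F\|_2$.

For every normalized $q\in\mathbb R[\mathbf x]_k$, inequality (2) gives
$$\|Fq\|_2\ge|F_{[0]}|-\sum_{i\ge1}\|F_{[i]}q\|_2\ge\Big(\frac89-\mathrm e\sum_{i\ge1}10^{-i}\Big)\|F\|_2\ge\frac12\|F\|_2 .$$

*Step 3.* Using maximality, then Step 2, then Step 1 $j$ times, we obtain
$$\|P\|_2\le R^j\|F\|_2\le2R^j\omega(F)\le2(3D^2R)^j\omega(P).$$
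Finally, $3D^2R\le43D^{5/2}$ because $2k+1\le2D$. ∎

We also need an inequality of Paley–Zygmund type. If $P$ is nonzero and has mean zero under a probability measure $\nu$, then
$$\nu\{P>0\}\ \ge\ \frac{\|P\|_{L^1(\nu)}^2}{4\|P\|_{L^2(\nu)}^2}\ \ge\ \frac{\|P\|_{L^2(\nu)}^4}{4\|P\|_{L^4(\nu)}^4}.\tag{6}$$
The first inequality is Cauchy–Schwarz applied to $\int_{P>0}P\,d\nu=\frac12\int|P|\,d\nu$. The second is Hölder's inequality.

**Lemma 3.4.** *Let $q\in\mathbb R[\mathbf x]_k$ with $\|q\|_2=1$, and let $P\in\mathbb R[\mathbf x]_d$ be nonzero with $\int Pq^2d\mu=0$. Then*
$$\int_{P>0}q^2d\mu\ge(8D)^{-12d},\qquad D=k+d.$$

*Proof.* By (2) with $G=P^2$ and by Lemma 3.2,
$$\int P^4q^2d\mu\le\mathrm e^2\|P\|_{4k+4}^4\le\mathrm e^2(4D)^{2d}\|P\|_2^4 .$$
Lemma 3.3 gives
$$\Big(\int P^2q^2d\mu\Big)^2\ge\frac1{16}(43D^{5/2})^{-4d}\|P\|_2^4.$$
By (6) with $d\nu=q^2d\mu$, the mass is at least $(64\mathrm e^2)^{-1}(16\cdot43^4D^{12})^{-d}$. Conclude with $64\mathrm e^2\cdot16\cdot43^4<8^{12}$. ∎

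**Theorem 3.5.** *Let $n,k,d\ge1$, and let $p$ be a polynomial of degree at most $d$ on a box in $\mathbb R^n$. Put $\Phi:=\Phi(n,k)$ and $b:=12d\log(8(k+d))$. Then:*

(a) $T(p,\lambda_k(p))\le4\exp\big(2\Phi(n,2k+d)\big)\le4\mathrm e^{4k+2d}$;

(b) $\log T(p,\lambda_k(p))\le2\Phi+3b^{2/3}(\Phi+b)^{1/3}\le2k+3b^{2/3}(k+b)^{1/3}$.

Part (a) is the standard hypercontractive argument [O'Donnell 2014, Theorem 9.24] applied to $(p-\lambda_k(p))q^2$. It is the better bound at low orders. Part (b) has the optimal exponent, and it reads $2k+o(k)$ as soon as $d=o(k/\log k)$.

*Proof.* We may assume that $p$ is not constant. Let $q$ attain $\lambda_k(p)$. Put $P:=p-\lambda_k(p)$ and $A:=\{P>0\}$.

(a) The polynomial $Pq^2$ is nonzero, has mean zero and has degree at most $2k+d$. It is positive only on $A$. Apply the first inequality of (6) with $\nu=\mu$, then the second inequality of Lemma 3.2, then (1).

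(b) Let $0<\theta\le1/2$ and $r=2/(1-\theta)$. Lemma 3.4, Hölder's inequality and Lemma 3.2 give
$$\mathrm e^{-b}\le\int_Aq^2d\mu\le\mu(A)^\theta\|q\|_r^2\le\mu(A)^\theta\exp(2\Phi\operatorname{artanh}\theta).$$
In this range, $\operatorname{artanh}\theta\le\theta+\theta^3/2$. Therefore
$$\log(1/\mu(A))\le2\Phi+\Phi\theta^2+b/\theta.$$
Take $\theta=\frac12\big(b/(\Phi+b)\big)^{1/3}$ and use (1). ∎

Beta densities give a much smaller exponent. Let $\kappa:=\log3-2/3=0.4319\ldots$

**Theorem 3.6.** *There is an absolute constant $C$ such that every polynomial $p$ of degree at most $d$ on a box satisfies*
$$\log T(p,p_k^H)\le\kappa k+C(\sqrt{kd}+d).$$
*Conversely, for every $\delta>0$ there is a degree $d$ with the following property. For every $k$, some $p$ of degree at most $d$ on $[0,1]^k$ has $\log T(p,p_k^H)\ge(\kappa-\delta)k$.*

*Proof.* Work on $[0,1]^n$ with $p$ nonconstant. Let $\rho$ be an optimal beta density, and put $d\nu=\rho\,d\mu$ and $A:=\{p>p_k^H\}$.

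The measure $\nu$ is log-concave. By Carbery and Wright [2001, Theorem 7], every polynomial of degree at most $d$ satisfies $\|P\|_{L^2(\nu)}\le C_0^d\|P\|_{L^1(\nu)}$ for an absolute constant $C_0\ge1$. By (6), $\nu(A)\ge\mathrm e^{-b}$ with $b:=\log4+2d\log C_0$.

At most $2k$ factors of $\rho$ are nonconstant, and their degrees sum to at most $2k$. Lemma A.1 in the appendix therefore gives
$$\log\int\rho^{1+s}d\mu\le\kappa ks+ks^2\qquad\text{for all }s>0.$$
By Hölder's inequality, $\nu(A)^{1+s}\le\mu(A)^s\int\rho^{1+s}d\mu$. Hence
$$\log(1/\mu(A))\le\kappa k+ks+b+b/s.$$
Take $s=\sqrt{b/k}$.

For the converse, let $p=\sum_{i=1}^k\varphi(x_i)$ with $\varphi$ a univariate polynomial. The density $\prod_i3x_i^2$ has degree $2k$, so $p_k^H\ge k\int_0^13t^2\varphi\,dt$. Markov's inequality for $\mathrm e^p$ gives
$$\log T(p,p_k^H)\ge k\Big(\int_0^13t^2\varphi\,dt-\log\int_0^1\mathrm e^\varphi dt\Big).$$
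If $\varphi$ is replaced by $\log(3t^2+c)$, the bracket tends to $\int_0^13t^2\log(3t^2)\,dt=\kappa$ as $c\downarrow0$. Fix a small $c$ and approximate this function uniformly by a polynomial. ∎

**Corollary 3.7.** *Let $N$ be the smaller of the two bounds on $T$ in Theorem 3.5. Every program of degree at most $d$ on $\mathbf X$ satisfies*
$$T(a,\lambda_k(l))\le T(a,\lambda_k'(l))\le N,\qquad\log T(a,l_k^H)\le\kappa k+C(\sqrt{kd}+d).$$
*Moreover, there is a single set of $O\big(\binom{n+d}{d}N\log N\big)$ points of $\mathbf X$ on which the maximum of $a$ is at least $\lambda_k'(l)$ for every such program.*

*Proof.* For each $\mathbf e$, the polynomial $l(\cdot,\mathbf e)$ has degree at most $d$ and is dominated by $a$. The inequalities follow from Property 2.1 and Theorems 3.5 and 3.6.

The sets $\{P\ge0\}$ with $P\in\mathbb R[\mathbf x]_d$ form a family of VC dimension $V=\binom{n+d}d$. By the $\epsilon$-net theorem [Blumer et al. 1989], some $O(VN\log N)$ points meet every member of measure at least $1/N$. By Theorem 3.5, this includes each set $\{p\ge\lambda_k(p)\}$ with $\deg p\le d$. ∎

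**Computational considerations.** For fixed $k$ and $d$, the robust bound is matched in expected time linear in the length of the program. By contrast, its matrices have size $\binom{n+k}k$, and computing it exactly is NP-hard for general $s_j$. In the universal test set, the exponent of $n$ is $d$, whereas it is at least $k$ for cubature rules.

Table I evaluates Theorem 3.5(a) on the nine benchmarks of Magron [2018], at the highest orders listed in Table II of that paper. The entries for tests are guarantees computed from the formula and rounded up. They are not measurements.

*Table I. Guaranteed mean number of tests, and Magron's flop estimates for the SDP.*

| id | $n$ | $d$ | $k$ | tests | flops |
|---|---|---|---|---|---|
| a | 3 | 2 | 8 | 9.7e6 | 4.50e9 |
| b | 3 | 4 | 7 | 9.7e6 | 5.84e9 |
| c | 6 | 2 | 4 | 3.6e7 | 8.58e10 |
| d | 4 | 3 | 4 | 4.9e6 | 7.53e9 |
| e | 6 | 3 | 4 | 9.7e7 | 6.87e11 |
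| f | 1 | 7 | 8 | 7.1e3 | 1.61e6 |
| g | 1 | 3 | 8 | 4.9e3 | 1.58e5 |
| h | 1 | 4 | 7 | 4.4e3 | 1.73e6 |
| i | 2 | 4 | 8 | 5.0e5 | 1.22e8 |

## 4. EXTREMAL PROGRAMS AND DISCUSSION

In this section $\mathbf X=[1,3]^n$ and $y_i:=x_i-2$. We use the link between $\lambda_k$ and Jacobi matrices [de Klerk and Laurent 2020], and densities that are polynomials in a single statistic [Lasserre 2021].

Recall that a symmetric $j\times j$ tridiagonal matrix with zero diagonal and off-diagonal entries at least $c>0$ has largest eigenvalue at least $2c\cos(\pi/(j+1))$.

Let $G$ be a standard Gaussian variable. In the orthonormal Hermite basis, the form $u\mapsto\mathbb E[Gu(G)^2]$ on polynomials of degree at most $k$ is tridiagonal, with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt k$. Let $\xi_k$ be its largest eigenvalue and $u_k$ a corresponding normalized polynomial. Restricting to the last $j=\lfloor2k^{1/3}\rfloor$ rows and columns gives
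$$\frac{\xi_k^2}2\ge2(k-j+2)\Big(1-\frac{\pi^2}{(j+1)^2}\Big)>2k-9k^{1/3}.\tag{7}$$

### 4.1 Recursive Summation

Consider the program $(\cdots(x_1+x_2)+\cdots)+x_n$ with $n\ge2$. Its polynomials $s_j$ are the inputs and the partial sums, which are all positive. Hence
$$a=\varepsilon\sum_iw_ix_i,\qquad w_1=n,\quad w_i=n-i+2\ \ (i\ge2).$$
By Property 2.1, $\lambda_k'(l)=\lambda_k(a)$.

**Theorem 4.1.** *For recursive summation:*

(a) *for each $k$ and all sufficiently large $n$, $\ \log T(a,\lambda_k'(l))\ge2k-9k^{1/3}$;*

(b) *for all $k\ge1$ and $n\ge2$, $\ \log T(a,\lambda_k'(l))\ge2n\log(k/n)-3n$.*

*Proof.* (a) Let $Z_n$ be $a$ normalized to have mean zero and variance one. It is a weighted sum of the independent bounded variables $y_i$, and its largest weight tends to zero. So $Z_n$ converges to $G$ in distribution and in all moments.

Taking $q$ proportional to $u_k(Z_n)$ gives $\liminf_n\lambda_k(Z_n)\ge\xi_k$. Since $\lambda_k$ commutes with increasing affine maps,
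$$\limsup_n\mu\{a\ge\lambda_k(a)\}\le\mathbb P(G\ge\xi_k)\le\mathrm e^{-\xi_k^2/2}.$$
Conclude with the strict inequality (7).

(b) Put $g:=(l^\star-\lambda_k'(l))/\varepsilon$ and $j:=\lfloor k/n\rfloor$. The Jacobi matrix of the Legendre polynomials has off-diagonal entries $i/\sqrt{4i^2-1}\ge1/2$. So some normalized $u$ of degree at most $j$ satisfies
$$\int t\,u^2d\mu\ge\cos\frac{\pi}{j+2}\ge1-\frac{5n^2}{k^2}.$$
Taking $q=\prod_iu(y_i)$ gives
$$g\le\frac{5n^2}{k^2}\sum_iw_i\le\frac{5n^4}{k^2}.\tag{8}$$
The set $\{a\ge\lambda'_k(l)\}$ lies in the simplex defined by $x_i\le3$ and $\sum_iw_i(3-x_i)\le g$. Since $\prod_iw_i\ge n!\ge(n/\mathrm e)^n$,
$$\mu\{a\ge\lambda_k'(l)\}\le\frac{(g/2)^n}{n!\prod_iw_i}\le\Big(\frac{\mathrm e^2g}{2n^2}\Big)^n.\tag{9}$$
Combine (8) and (9), and use $5\mathrm e^2/2<\mathrm e^3$. ∎

Part (a) shows that the constant 2 in Theorem 3.5(b) is optimal, even for linear objectives. For fixed $d$, one has $b=o(n\log(k/n))$ when both $n$ and $k/n$ tend to infinity. Part (b) and (1) then show that the worst value of $\log T$ is $(2+o(1))\,n\log(k/n)$.

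Our upper bounds also force a large relaxation order whenever nearly worst-case inputs are rare.

**Corollary 4.2.** *For recursive summation,*
$$\frac1{23}\Big(\frac n{n+4k+2}\Big)^2\le1-\frac{\lambda_k'(l)}{l^\star}\le\frac{5n^2}{3k^2}.$$

*Proof.* One has $l^\star=3\varepsilon\sum_iw_i\le3\varepsilon n^2$, and the upper bound follows from (8). By Theorem 3.5(a) and (1), the left side of (9) is at least $\frac14\big(1+(4k+2)/n\big)^{-2n}$. Take $n$th roots, and use $4^{-1/n}\ge1/2$ and $3\mathrm e^2<23$. ∎

### 4.2 Arbitrary Test Points

For linear objectives, it is natural to sample vertices instead of uniform points. We now show that such changes cannot improve the exponent on quadratic programs.

**Theorem 4.3.** *Fix $k\ge1$, and let $n$ be a sufficiently large power of 4. There are $2^n$ programs of degree 2 on $[1,3]^n$, with rational constants and length $O(n)$, such that each point $\mathbf x$ satisfies $a(\mathbf x)\ge\lambda_k'(l)$ for at most a fraction $\exp(-2k+9k^{1/3})$ of them.*

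*Consequently, suppose that $N$ test points are drawn from any joint distribution not depending on the program, and that they reach $\lambda'_k(l)$ with probability at least $1/2$ on each of these programs. Then $N\ge\frac12\exp(2k-9k^{1/3})$.*

*Proof.* By (7), we can choose $\zeta>0$ with $\zeta\sqrt3$ rational, $2\zeta<\xi_k$ and $2\zeta^2\ge2k-9k^{1/3}$. Put $\tau:=\zeta\sqrt{3/n}$ and $w:=\log_2n$.

For $\sigma\in\{\pm1\}^n$, the program computes
$$t_i=(1+B_i\times x_i)-C_i\times(x_i\times x_i),\qquad B_i:=\frac{\sigma_i+4\tau}{w+2+3\sigma_i},\quad C_i:=\frac{\tau}{w-2+2\sigma_i},$$
and adds the $t_i$ along a complete binary tree. For large $n$, the constant $B_i$ has sign $\sigma_i$ and $0<6C_i\le|B_i|$. Also, $1+B_ix_i$ and $t_i$ are positive on $\mathbf X$.

The roundings inside $t_i$ give the following polynomials $s_j$.

| rounded quantity | $s_j$ |
|---|---|
| the input $x_i$ | $B_ix_i-2C_ix_i^2$ |
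| the constant 1 | $1$ |
| $B_i$ and its product with $x_i$ | $B_ix_i$, twice |
| the inner sum | $1+B_ix_i$ |
| the square, $C_i$ and their product | $-C_ix_i^2$, three times |
| the difference | $t_i$ |

All of them have constant sign. The additions in the tree contribute $w\sum_it_i$ to $a/\varepsilon$. Up to additive constants, we obtain
$$\frac a\varepsilon=\sum_i\Big[(w+2+3\sigma_i)B_ix_i-(w-2+2\sigma_i)C_ix_i^2\Big]=\sum_i(\sigma_iy_i-\tau y_i^2).$$
Thus $\lambda'_k(l)=\lambda_k(a)$, and $a$ is an increasing affine function of
$$p_\sigma:=Z_\sigma-\zeta(V-1),\qquad Z_\sigma:=\sqrt{3/n}\sum_i\sigma_iy_i,\quad V:=\frac3n\sum_iy_i^2 .$$

Under $\mu$, the law of $(Z_\sigma,V)$ does not depend on $\sigma$. As $n\to\infty$, $Z_\sigma$ tends to $G$ in all moments and $V$ tends to 1 in $L^2$. Taking $q$ proportional to $u_k(Z_\sigma)$ gives $\lambda_k(p_\sigma)\ge\xi_k-o(1)$. So for large $n$, $\lambda_k(p_\sigma)\ge2\zeta$ for every $\sigma$.

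Now fix $\mathbf x$ and draw $\sigma$ uniformly. If $a(\mathbf x)\ge\lambda'_k(l)$, then $p_\sigma(\mathbf x)\ge2\zeta$, that is, $Z_\sigma\ge\zeta(1+V)$. This is impossible when $V=0$. Otherwise, Hoeffding's inequality bounds its probability by
$$\exp\Big(-\frac{\zeta^2(1+V)^2}{2V}\Big)\le\mathrm e^{-2\zeta^2}\le\exp(-2k+9k^{1/3}).$$
This proves the first claim. The second follows from a union bound over the $N$ points, after averaging over $\sigma$. ∎

## 5. CONCLUSION AND PERSPECTIVES

For first-order modeled errors of fixed-degree programs on boxes, order $k$ of the robust hierarchy is worth $\exp(2k+o(k))$ random tests in the worst case over all dimensions. Among schemes that do not look at the program, uniform testing achieves the optimal exponent. Theorems 3.5 and 3.6 hold for arbitrary polynomials, so they also apply to these hierarchies in general polynomial optimization over a box.

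Several questions remain open. We have not determined the exact exponent when $k$ is proportional to $n$, or when $d$ is proportional to $k$. The optimality of $\log3-2/3$ is proved for general polynomials, and the constant could be smaller for objectives arising from programs. Finally, the universal test set of Corollary 3.7 is obtained by random sampling, and an explicit construction of comparable size would be useful.

## APPENDIX: MOMENTS OF BETA DENSITIES

**Lemma A.1.** *Let $\rho$ be the probability density on $[0,1]$ proportional to $t^\eta(1-t)^\beta$, where $\eta,\beta\in\mathbb N$ and $j:=\eta+\beta\ge1$. For all $s>0$,*
$$\log\int_0^1\rho^{1+s}dt\le\frac{\kappa j}2\,s+\frac{s^2}2.$$

*Proof.* Note that $0.2159<\kappa/2<0.216$.

Suppose first that $\eta\beta=0$. Put $\psi(j):=\log(j+1)-j/(j+1)$. Since $\log(1+z)\ge z-z^2/2$ for $z\ge0$, the left side equals
$$s\log(j+1)-\log\Big(1+\frac{js}{j+1}\Big)\le s\,\psi(j)+\frac{s^2}2.$$
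One has $\psi(1)<0.194$, $\psi(2)=\kappa$ and $\psi(3)<0.637$. For $j\ge3$, one has $\psi'(j)=j/(j+1)^2\le3/16$. Hence $\psi(j)\le\kappa j/2$ for every integer $j\ge1$.

Suppose now that $\eta,\beta\ge1$. The left side is at most $s\log\max\rho$, where
$$\max\rho=(j+1)\binom j\eta\frac{\eta^\eta\beta^\beta}{j^j}.$$
This equals $3/2$ for $j=2$ and $16/9$ for $j=3$. For $j\ge4$, Stirling's bounds and $\eta\beta\ge j-1$ give
$$\max\rho\le(j+1)\sqrt{\frac{j}{2\pi\eta\beta}}\le0.47\,(j+1).$$
Finally, $\log(3/2)<\kappa$, $\log(16/9)<3\kappa/2$ and $\log2.35<2\kappa$. Each further increment of $j$ adds at most $\log(6/5)<\kappa/2$ to the logarithm of the last bound. Thus $\log\max\rho\le\kappa j/2$. ∎
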